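# Restoring Perfect Monitoring against Adaptive Deviations. The Exact Rate of Deterministic Resilient Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes the actions played in a finite game with signals and broadcasts a message from which every player must recover them, even if one player abandons his prescribed mixed action. Le Treust and Lasaulce proposed a sufficient rate for deviations drawn independently of the play, and asked for a converse. We determine the optimal rate for every finite monitoring structure. Above this rate, a deterministic encoder has exponentially small error against a deviator who knows the code and reacts to all past actions and all past private signals. If the signals statistically identify the actions and certain information variances are positive, we also determine the limiting optimal error when the message length is within order $\sqrt n$ of the threshold, $n$ being the block length. Adaptivity never changes the rate, but it can strictly increase this limit. We deduce a region of equilibrium utilities for encoder-assisted repeated games.

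## 1 Introduction

Cooperation in a long-run interaction depends on what the players learn about each other's actions. When their private signals are poor, a better informed terminal, such as a base station, can complete them with a public signal. Le Treust and Lasaulce [11] asked how large the alphabet of this signal must be for every player to reconstruct the past play. The code must be *resilient*: it has to keep working when one player deviates, since this is when the others need it.

Two questions remain after [11]. The first, raised in its conclusion, is to find a necessary and sufficient condition. The second concerns the deviator. In the coding model of [11], he draws his whole sequence of actions independently of the play. A player of a repeated game can do more, because he chooses each action after seeing his previous signals. Suppose that the signals are public and the other players use pure actions. The deviator then controls the entire input of the encoder and sees the side information of the decoders as it arrives. A deterministic encoder has no randomness to use against him, and a union bound over his doubly exponentially many strategies is of no help.

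We show that such a deviator costs no more, in rate, than the worst i.i.d. one (Theorem 1). The main new ingredient is a decoder that compares two candidate sequences only on the *last* stages at which they can be distinguished. The code ensures that these stages, and the differences on them, belong to a short list which is fixed before the corresponding signals are drawn. Under identifiability and positive variance assumptions, the same decoder is optimal to second order (Theorem 2). At that order, adaptive and non-adaptive deviations can have different effects.

Sec. 2 reviews earlier work. Sec. 3 states the two coding theorems and compares them with [11]. Sec. 4 applies the first one to repeated games, and Sec. 5 concludes. The proofs are in the appendices.

## 2 Related works

We first fix the notation. There are $K\ge2$ players. Player $k$ has finite sets $\mathcal A_k$ of actions and $\mathcal S_k$ of signals. We write $\mathcal A=\prod_k\mathcal A_k$ and $\mathcal S=\prod_k\mathcal S_k$, and assume $|\mathcal A|\ge2$. A monitoring structure is a transition probability $\daleth:\mathcal A\to\Delta(\mathcal S)$. Logarithms are binary and $h_2$ is the binary entropy.

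A first group of works concerns source coding with side information. Ahlswede [1] extended the Slepian–Wolf theorem [15] to arbitrarily varying sources and obtained the worst-case conditional entropy. Our rate has the same form. His state sequence is fixed in advance, however, and his entropy positiveness condition fails when the opponents of the deviator play pure actions. The closest works are [10, 11], which avoid this condition by coloring the actions of the deviator one at a time. For a single decoder, [10] announces with a sketch of proof that the resulting rate is optimal. Theorem 1 shows that it is not: a binary action observed with crossover probability $p\in(0,1/2)$ needs $h_2(p)$ bits, whereas coloring uses one bit.

A second group deals with causal adversaries. They appear without side information in Berger's source coding game [3], and are handled by martingales in hypothesis testing [4]. In authentication, an adversary who sees past outputs can separate deterministic from stochastic codes [2]. Our construction borrows several ideas:

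- Sequential random binning is used for streaming sources in [5].
- Chen, Jaggi and Langberg [6] list-decode a prefix and resolve the list with the suffix. Their encoder has private randomness, which ours lacks.
- Pernice, Sprumont and Wootters [14] combine list decoding with minimum distance to correct non-adaptive random noise.
- The limit law in Theorem 2 is Peng's $G$-normal law [13]. The control that produces it goes back to McNamara [12], and was brought to feedback channel coding by Wagner, Shende and Altuğ [16].

Finally, folk theorems such as [7] take the monitoring structure as given, while [8] links utilities to entropy constraints. As in [11], our purpose is to change the monitoring structure itself.

## 3 Virtual perfect monitoring under adaptive deviations

### 3.1 Methodology

Fix a mixed profile $P=P_1\otimes\dots\otimes P_K$. Player $k$ observes $y_k=(a_k,s_k)\in\mathcal Y_k$, and we write $W_k(y_k|a)$ for the law of this observation given the action profile. The encoder sees a block of $n$ profiles and describes it with $n$ public signals from a finite set $\mathcal S_0$. Random variables are in bold, and $x^t=(x_1,\dots,x_t)$.

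**Definition 1 (Deviations).** A *play* is a process $(\mathbf a_t,\mathbf s_t)_{1\le t\le n}$, adapted to a filtration $(\mathcal H_t)_{0\le t\le n}$, such that $\mathbf s_t$ has law $\daleth(\cdot|\mathbf a_t)$ given $\mathcal H_{t-1}$ and $\mathbf a_t$. It is an *adaptive deviation of player $i$* if, given $\mathcal H_{t-1}$, the profile $\mathbf a_t$ has law $Q_t\otimes P_{-i}$ for some $\mathcal H_{t-1}$-measurable $Q_t\in\Delta(\mathcal A_i)$. The deviation is *oblivious* if all the actions of player $i$ are $\mathcal H_0$-measurable.

Oblivious deviations are those of [11]. In law, they include the i.i.d. deviations.

**Definition 2 (Codes and virtual perfect monitoring).** An $(n,M)$ code consists of deterministic maps
$$f:\mathcal A^n\to\{1,\dots,M\},\qquad g_k:\{1,\dots,M\}\times\mathcal Y_k^n\to\mathcal A^n .$$
Its error is
$$\sum_k\ \max_i\ \sup\ \mathbb P\big(g_k(f(\mathbf a^n),\mathbf y_k^n)\ne\mathbf a^n\big),$$
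where the supremum is over the adaptive deviations of $i$. Let $e(n,M)$ be the least error of an $(n,M)$ code, and define $e^{\rm obl}(n,M)$ likewise with oblivious deviations. *Virtual perfect monitoring* (VPM) holds against adaptive deviations if $\inf_n e(n,|\mathcal S_0|^n)=0$. It holds against oblivious deviations if the same is true of $e^{\rm obl}$.

**Definition 3 (Regularity).** The structure $\daleth$ is *identifiable* if, for each $k$, the laws $W_k(\cdot|a)$, $a\in\mathcal A$, are pairwise distinct. It is *regular* if moreover $\daleth(s_k|a)>0$ for all $k,s_k,a$.

When every player has at least two signals, almost every monitoring structure is regular.

### 3.2 The exact information constraint

For players $i,k$ and $Q\in\Delta(\mathcal A_i)$, let $p_Q(a,y)=Q(a_i)P_{-i}(a_{-i})W_k(y|a)$. With entropies computed under $p_Q$, put
$$R_{ik}=\max_{Q\in\Delta(\mathcal A_i)}H_Q(\mathbf a\,|\,\mathbf y_k),\qquad R=R(P)=\max_{i,k}R_{ik}.$$

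**Theorem 1 (Optimal rate).** *Let $\daleth$ and $P$ be arbitrary.*

1. *If $R<\log|\mathcal S_0|$, then $e(n,|\mathcal S_0|^n)$ tends to $0$ exponentially, so VPM holds against adaptive deviations. Independently of $\mathcal S_0$, for every $\varepsilon>0$ there is $C$ such that $e(n,M)\le\varepsilon$ whenever $n\ge2$ and $\log M\ge nR+C\sqrt n\log n$.*
2. *If $R>\log|\mathcal S_0|$, there are an i.i.d. deviation and a player whose probability of correct decoding tends to $0$ exponentially, uniformly over codes. VPM fails even against oblivious deviations.*
3. *If $\daleth$ is regular, VPM also fails when $R=\log|\mathcal S_0|$. For regular structures and either class of deviations, VPM therefore holds if and only if $R<\log|\mathcal S_0|$.*

The converse only uses that a decoder has at most $M$ possible outputs for each sequence of observations. Hence the rate cannot be lowered by a secret key, by showing the signals to the encoder, or by sending each player his own message of the same size.

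We now compare $R$ with the rate of [11, Theorem 1],
$$R^\star=\max_i\Big[\max_{k,\,\alpha\in\mathcal A_i}H(\mathbf a_{-i}\,|\,\mathbf y_k,\mathbf a_i=\alpha)+\log\chi_i\Big].$$
Here $\chi_i$ is the chromatic number of the graph that joins two actions of $i$ when, against the same $a_{-i}$ in the support of $P_{-i}$, they can give some player the same signal.

The decoder of [11] requires the color of $a_i$ and the observation $y_k$ to determine $a_i$. This is true for two players, and for signals with full support. Whenever it is true, the chain rule gives
$$H_Q(\mathbf a|\mathbf y_k)\le\log\chi_i+H_Q(\mathbf a_{-i}|\mathbf y_k,\mathbf a_i),$$
so $R\le R^\star$. The gap can be arbitrarily large (Sec. 4.2).

In other cases $R^\star$ may be too small, and Theorem 1 corrects the condition. Let three players choose actions in $\mathbb Z_7$ and all observe their sum, with each $P_k$ uniform on $\{0,1,3\}$. The graphs have no edges, and the sum of two elements of $\{0,1,3\}$ determines them up to order. Thus $R^\star=2/3$. Yet if player 1 plays uniformly on $\mathbb Z_7$, player 3 learns nothing about $\mathbf a_2$. So $R\ge\log3$, and VPM fails for $|\mathcal S_0|=2$.

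### 3.3 The error near the threshold

Call $(i,k)$ *critical* if $R_{ik}=R$. For such a pair, let $\underline\sigma_{ik}$ and $\overline\sigma_{ik}$ be the least and greatest standard deviations of $-\log p_Q(\mathbf a|\mathbf y_k)$ over the maximizers $Q$ defining $R_{ik}$. Let $\varphi$ and $\overline\Phi$ be the standard normal density and upper tail. Set $\sigma_{ik}(z)=\overline\sigma_{ik}$ for $z\ge0$ and $\sigma_{ik}(z)=\underline\sigma_{ik}$ for $z<0$. When $\underline\sigma_{ik}>0$, define
$$\Psi_{ik}(b)=\frac{2}{\underline\sigma_{ik}+\overline\sigma_{ik}}\int_b^\infty\varphi\Big(\frac z{\sigma_{ik}(z)}\Big)dz .$$

**Theorem 2 (Second order).** *Assume that $\daleth$ is identifiable and that $\underline\sigma_{ik}>0$ for every critical pair. Both assumptions hold if $\daleth$ is regular. Then for every $b\in\mathbb R$ and $M_n=\lfloor2^{nR+b\sqrt n}\rfloor$,*
$$\lim_n e(n,M_n)=\sum_k\ \max_{i:\,R_{ik}=R}\Psi_{ik}(b),\qquad 
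\lim_n e^{\rm obl}(n,M_n)=\sum_k\ \max_{i:\,R_{ik}=R}\overline\Phi\Big(\frac b{\sigma_{ik}(b)}\Big),$$
*where an empty maximum is $0$.*

For $b\ge0$, adaptivity multiplies the term of a critical pair by $2\overline\sigma_{ik}/(\underline\sigma_{ik}+\overline\sigma_{ik})$. This factor is $1$ when the maximizer is unique.

It can exceed $1$ even if the deviator only uses his own observations. Let player 2 have a single action and let $P_1$ be pure. Player 1 chooses a bit and one of two channels: a binary symmetric channel with crossover probability $0.11$, or an erasure channel with erasure probability $h_2(0.11)$. Both players observe the chosen channel and its output. The only critical pair is $(1,2)$, with $R=h_2(0.11)$, $\underline\sigma\approx0.50$ and $\overline\sigma\approx0.94$. For $b\geq0$, adaptivity raises the limiting optimal error by about 31 percent.

## 4 Equilibrium utilities of the encoder-assisted repeated game

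### 4.1 Game formulation and result

Player $k$ now has a utility $u_k:\mathcal A\to\mathbb R$, extended to mixed profiles by expectation. At each stage the encoder sends an element of $\mathcal S_0$ that depends on the past actions. Each player acts on his own past observations and the past public signals.

Strategies for the encoder and the players form a *uniform equilibrium* if the expected average utilities converge and, for every $\varepsilon>0$ and all sufficiently long horizons, no player can gain more than $\varepsilon$ by deviating. Let $\underline u_k$ be the min-max level of player $k$ against independent mixed actions. Put
$$IR=\{x\in\mathbb R^K:x_k\ge\underline u_k\text{ for all }k\},\qquad\mathcal R=\{P:R(P)<\log|\mathcal S_0|\}.$$

**Theorem 3 (Folk theorem with VPM).** *Every vector of $\operatorname{conv}u(\mathcal R)\cap IR$ is the utility of a uniform equilibrium in which the encoder only transmits the codes of Theorem 1. On the equilibrium path, every player almost surely reconstructs the action profiles on a set of stages of density one.*

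This extends [11, Theorem 2] to the rate $R$. If only utilities mattered, the encoder could simply name the deviator. As in [11], the point is that monitoring is restored and the players detect deviations themselves.

### 4.2 Application to the prisoner's dilemma

Let two players play $m$ prisoner's dilemmas in parallel. Each action of the opponent is misread independently with probability $\delta/2$, where $0<\delta\le1$. The conditional entropy of the opponent's actions is at most the entropy of the noise, with equality when he plays uniformly. Therefore, for every $P$,
$$R=m\,h_2(\delta/2),\qquad\text{whereas}\qquad R^\star\ge m .$$
Theorem 3 gives all feasible and individually rational utilities as soon as $m\,h_2(\delta/2)<\log|\mathcal S_0|$.

In the example of [11], where $m=1$ and $|\mathcal S_0|=3$, this holds for every $\delta$, while [11] obtains the full region for $\delta\le0.31$. For $m=10$ and $\delta=0.02$ we have $R<0.81$. Two public signals then suffice, where the condition of [11] requires more than $1024$.

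## 5 Conclusion

For every finite monitoring structure, the worst-case conditional entropy is the rate at which a deterministic encoder can restore perfect monitoring, even against a deviator who observes the whole past. Under the assumptions of Theorem 2, the effect of adaptivity is known exactly at the scale $\sqrt n$.

We have not settled the boundary case $R=\log|\mathcal S_0|$ for all non-regular structures, nor the second order without those assumptions. The codes come from existence arguments, and efficient constructions remain to be found.

## Appendix A. Proof of Theorem 1

The positive constants $c,C$ depend only on $\daleth$ and $P$, and may change from line to line. Standard facts are collected in Appendix D.

Identify $\mathcal A$ with a subset of $\mathbb V=\mathbb F_2^r$. The *weight* of a word over $\mathbb V$ is its number of nonzero letters, and $V(j)$ is the number of words in $\mathbb V^n$ of weight at most $j$.

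Two profiles $a,a'$ are equivalent for player $k$ if $W_k(\cdot|a)=W_k(\cdot|a')$. Let $\pi_k:\mathcal A\to\mathcal A$ select one representative of each class. It acts on words letter by letter. Fix $\rho\in(0,1)$ such that, for every $k$ and all distinct representatives $a,a'$,
$$\sum_y\sqrt{W_k(y|a)W_k(y|a')}\le\rho. \tag{1}$$

### A.1 Sequential binning

A set $U\subset\mathcal A^t$ is *$(\Lambda,\kappa)$-thin* if, for every $0\le\tau\le t$, at most $\Lambda2^{\kappa(t-\tau)}$ of its elements have any given prefix of length $\tau$. We always take $\Lambda\ge1$ and $0\le\kappa\le\log|\mathcal A|$.

**Lemma 1.** *Consider at most $2^{cn}$ sets that are $(\Lambda,\kappa)$-thin, each contained in some $\mathcal A^t$ with $t\le n$. One can give each word $x^t$ a label $h(x^t)\in\{0,1\}^{\lceil\kappa t\rceil}$, extending $h(x^{t-1})$, so that none of these sets has more than $L=\lceil Cn^2\Lambda\rceil$ elements with the same label. The constant $C$ depends only on $c$ and $|\mathcal A|$.*

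*Proof.* Attach to each nonempty word of length $t$ an independent uniform string of $\lceil\kappa t\rceil-\lceil\kappa(t-1)\rceil$ bits. Let $h(x^t)$ be the concatenation of the strings of the prefixes of $x^t$.

Fix one of the sets $U\subset\mathcal A^t$ and a label $z$. Let $N$ count the elements of $U$ with label $z$, and expand $\mathbb EN^n$ as a sum over $n$-tuples of elements of $U$.

Condition on the first $j<n$ elements of a tuple having label $z$. Let $\tau$ be the length of the longest prefix that the next element shares with one of them, with $\tau=0$ if $j=0$. Its strings beyond depth $\tau$ are independent of the conditioning, so it has label $z$ with probability at most $2^{1-\kappa(t-\tau)}$. For each $\tau$ there are at most $n\Lambda2^{\kappa(t-\tau)}$ such elements. Hence
$$\mathbb EN^n\le\big(2n(n+1)\Lambda\big)^n,\qquad\mathbb P(N>Cn^2\Lambda)\le(4/C)^n .$$
There are $2^{O(n)}$ pairs $(U,z)$, so a union bound concludes for $C$ large. ∎

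### A.2 Decoding from the last disagreements

**Lemma 2.** *Let $1\le w\le n/2$ be an integer and let $G:\mathcal A^n\to\{0,1\}^\ell$. For each player $k$, let sets $T_k(y^n)\subset\mathcal A^n$, $Z_k(z^n)\subset\mathcal A^n$ and $U_k(x^t,y^t)\subset\mathcal A^t$ be given, where $x^t,z^n$ range over words of profiles, $y^t,y^n$ over words of observations, and $0\le t<n$. Assume that:*

- *(a) all the sets $Z_k(z^n)$ and $U_k(x^t,y^t)$ are $(\Lambda,\kappa)$-thin;*
- *(b) if $x\in\mathcal A^n$, $\tilde x\in T_k(y^n)$, $G(\tilde x)=G(x)$, and $\pi_k(\tilde x)$ differs from $\pi_k(x)$ at exactly $w$ stages after $t$, then $\tilde x^t\in U_k(x^t,y^t)$.*

*Then, with $L=\lceil Cn^2\Lambda\rceil$, there is a code with*
$$\log M\le\ell+\kappa n+1+K\big(\log V(2w)+\log L+1\big) \tag{2}$$
*such that, under every play, player $k$ errs with probability at most*
$$\mathbb P\big(\mathbf a^n\notin T_k(\mathbf y_k^n)\cap Z_k(\pi_k(\mathbf a^n))\big)+nL\rho^w. \tag{3}$$

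*Proof.* Apply Lemma 1 to the sets in (a). By (D2), there is an $\mathbb F_2$-linear map $\Sigma$ on $\mathbb V^n$, with $\lceil\log V(2w)\rceil$ output bits, whose kernel contains no nonzero word of weight at most $2w$.

**Encoding function.** Given $x\in\mathcal A^n$, the encoder sends $G(x)$ and $h(x)$. For each $k$, it also sends $\Sigma\pi_k(x)$ and the rank of $x$ among the at most $L$ elements of $Z_k(\pi_k(x))$ with label $h(x)$. The rank is set to $1$ if $x$ is not in this set. This gives (2).

**Decoding function.** Player $k$ forms the list of the words $\pi_k(\tilde x)$, where $\tilde x\in T_k(y^n)$ has the announced values of $G$, $h$ and $\Sigma\pi_k$. Two distinct words $z,\tilde z$ of the list differ at more than $2w$ stages. Let $I$ consist of the last $w$ of these stages, and say that $z$ *beats* $\tilde z$ if
$$\prod_{j\in I}W_k(y_j|z_j)>\prod_{j\in I}W_k(y_j|\tilde z_j).$$
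At most one word $z$ beats all the others. If there is one, the player outputs the element of $Z_k(z)$ with the announced label and rank. If either step fails, his output is arbitrary.

**Error probability.** Write $\mathbf y=\mathbf y_k$. For $t<n$, let $D_t$ be the set of words $d=(d_{t+1},\dots,d_n)$ of weight $w$ such that
$$\Sigma\big(\pi_k(u)+\pi_k(\mathbf a^t),\,d\big)=0\quad\text{for some }u\in U_k(\mathbf a^t,\mathbf y^t)\text{ with }h(u)=h(\mathbf a^t).$$
There are at most $L$ such words $u$. Each gives at most one $d$, since two solutions would differ by a kernel word of weight at most $2w$. Thus $|D_t|\le L$. Moreover, $D_t$ is $\mathcal H_t$-measurable.

Fix $d$ of weight $w$. For $j>t$, put $\xi_j=1$ if $d_j=0$. If $d_j\neq0$, put
$$\xi_j=\sqrt{\frac{W_k(\mathbf y_j\,|\,\pi_k(\mathbf a_j)+d_j)}{W_k(\mathbf y_j\,|\,\mathbf a_j)}}$$
when $\pi_k(\mathbf a_j)+d_j$ is a representative, and $\xi_j=0$ otherwise. By (1), $\mathbb E[\xi_j|\mathcal H_{j-1},\mathbf a_j]\le\rho$ whenever $d_j\ne0$, however $\mathbf a_j$ was chosen. Successive conditioning and Markov's inequality give
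$$\mathbb P\Big(\prod_{j>t}\xi_j\ge1\ \Big|\ \mathcal H_t\Big)\le\rho^w .$$
Since $D_t$ is $\mathcal H_t$-measurable, we may sum over its elements. Outside an event of probability at most $nL\rho^w$, the product is therefore less than $1$ for every $t$ and every $d\in D_t$.

Assume this, and assume that $\mathbf a^n$ lies in both sets of (3). Then $\pi_k(\mathbf a^n)$ is in the list. Let $\pi_k(\tilde x)$ be another word of the list, and choose $t$ so that the two differ at exactly $w$ stages after $t$. By (b), $\tilde x^t\in U_k(\mathbf a^t,\mathbf y^t)$. Also $h(\tilde x^t)=h(\mathbf a^t)$, because the full labels agree. By linearity of $\Sigma$, the last $n-t$ letters of $\pi_k(\tilde x)+\pi_k(\mathbf a^n)$ form an element of $D_t$. Hence $\pi_k(\mathbf a^n)$ beats $\pi_k(\tilde x)$. The player selects $\pi_k(\mathbf a^n)$, and the rank identifies $\mathbf a^n$. ∎

### A.3 Achievability

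A *score* is a function $\phi(a,y)\in[0,\infty]$ with $\sum_a2^{-\phi(a,y)}\le1$ for every $y$. We use the convention $0\cdot\infty=0$.

Let $\mathcal F$ be a finite family of sequences $(\phi_1,\dots,\phi_n)$ of scores, and let $B\ge0$. Call $x^t$ *admissible* for $y^t$ if some member of $\mathcal F$ satisfies
$$\sum_{\tau<j\le\tau'}\phi_j(x_j,y_j)\le B+\kappa(\tau'-\tau)\qquad\text{for all }0\le\tau<\tau'\le t. \tag{4}$$
Prefixes of admissible words are admissible. On a given window, at most $2^\beta$ words have total score at most $\beta$, because the numbers $2^{-\text{total score}}$ sum to at most $1$. Taking $\tau'=t$ shows that the admissible words for $y^t$ form a $(|\mathcal F|2^B,\kappa)$-thin set.

**Lemma 3.** *For all $i,k$ there is a score $\imath_{ik}$ with $\mathbb E_Q\,\imath_{ik}(\mathbf a,\mathbf y_k)\le R_{ik}$ for every $Q\in\Delta(\mathcal A_i)$. Every maximizer $Q$ satisfies $p_Q(a,y)=p_Q(y)2^{-\imath_{ik}(a,y)}$.*

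*Proof.* Consider the kernels $q(a|y)$ whose entries are at least $\delta/|\mathcal A|$. The function $\mathbb E_Q[-\log q]$ is continuous, affine in $Q$ and convex in $q$. For a given $Q$, mixing the posterior with the uniform law gives a value at most $R_{ik}-\log(1-\delta)$. By the minimax theorem, a single kernel achieves this bound for all $Q$.

Take a limit point $q$ as $\delta\to0$ and set $\imath_{ik}=-\log q$. The bound passes to the limit by lower semicontinuity. For a maximizer $Q$,
$$\sum_yp_Q(y)\,D\big(p_Q(\cdot|y)\,\|\,q(\cdot|y)\big)=\mathbb E_Q\,\imath_{ik}-R_{ik}\le0,$$
which proves the second assertion. ∎

In particular, $\imath_{ik}$ is finite on every pair that can occur under a deviation of $i$. It is therefore almost surely bounded by a constant.

We now prove part 1. Take $\kappa=R$ and $G$ constant. Let $T_k(y^t)$ be the admissible set for the $K$ constant sequences $(\imath_{ik},\dots,\imath_{ik})$, $1\le i\le K$. Put $U_k(x^t,y^t)=T_k(y^t)$.

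To define $Z_k$, put
$$\bar\imath_{ik}(a,z)=\sum_yW_k(y|a)\,\imath_{ik}(a,y)\quad\text{if }\pi_k(a)=z,$$
and $\bar\imath_{ik}(a,z)=\infty$ otherwise. This is a score, since by Jensen's inequality
$$\sum_a2^{-\bar\imath_{ik}(a,z)}\le\sum_yW_k(y|z)\sum_{a:\,\pi_k(a)=z}2^{-\imath_{ik}(a,y)}\le1 .$$
Let $Z_k(z^n)$ be the admissible set for the $K$ constant sequences formed with these scores. Conditions (a) and (b) of Lemma 2 hold with $\Lambda=K2^B$.

Under an adaptive deviation of $i$, both $\imath_{ik}(\mathbf a_t,\mathbf y_{k,t})$ and $\bar\imath_{ik}(\mathbf a_t,\pi_k(\mathbf a_t))$ are bounded and have mean at most $R$ given $\mathcal H_{t-1}$. If (4) fails for one of them, the associated martingale exceeds $B/2$ in absolute value at some stage. By (D1), the first term of (3) is at most $4e^{-cB^2/n}$.

Choose $w=\lceil C(B+\log n)\rceil$ so that $nL\rho^w\le2^{-B}$. Provided $w\le n/2$, Lemma 2 and (D2) give a code with
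$$\log M\le nR+Cw\log(en/w),\qquad\text{error}\le K\big(4e^{-cB^2/n}+2^{-B}\big).$$
Taking $B=\beta n$ with $\beta$ small proves the first assertion of part 1. Taking $B=\beta\sqrt n$ with $\beta$ large proves the second for large $n$. The remaining values of $n$ are covered by sending the block uncoded and increasing the constant.

### A.4 Converse

The next lemma adapts the usual information-spectrum bound [9].

**Lemma 4.** *Suppose that at each stage player $i$ uses a maximizer $Q_t$ of $R_{ik}$ determined by $(\mathbf a^{t-1},\mathbf y_k^{t-1})$, and that the sequence $(Q_t)_{t\le n}$ takes at most $N$ values. For every $(n,M)$ code and $\gamma>0$, player $k$ errs with probability at least*
$$\mathbb P\Big(\sum_t\imath_{ik}(\mathbf a_t,\mathbf y_{k,t})>\log M+\gamma\Big)-N2^{-\gamma}.$$

*Proof.* By Lemma 3, a pair $(a^n,y^n)$ of total score greater than $\log M+\gamma$ has probability at most
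$$M^{-1}2^{-\gamma}\sum_{(Q_t)}\prod_tp_{Q_t}(y_t),$$
where the sum is over the possible sequences. For each $y^n$, at most $M$ words $a^n$ are decoded correctly. Summing over these words and over $y^n$ gives at most $N2^{-\gamma}$. ∎

Suppose that $\daleth$ is regular. We check that $\underline\sigma_{ik}>0$ for every critical pair. First, $R>0$, because some player has two actions and no signal of another player excludes either of them.

If a maximizer $Q$ had variance zero, all positive posterior probabilities would equal $2^{-R}<1$. There would then be two distinct profiles $a,a'$ of positive probability with $a_k=a'_k$. By full support, $p_Q(a)\daleth(s_k|a)=p_Q(a')\daleth(s_k|a')$ for every $s_k$. Summing over $s_k$ gives $p_Q(a)=p_Q(a')$. Hence $W_k(\cdot|a)=W_k(\cdot|a')$, contrary to identifiability.

Now let $\daleth$ be arbitrary, take a critical pair, and let player $i$ play a maximizer i.i.d. If $R>\log|\mathcal S_0|$, Lemma 4 with $\gamma=n(R-\log|\mathcal S_0|)/2$ and (D1) show that correct decoding is exponentially unlikely. If $\daleth$ is regular and $R=\log|\mathcal S_0|$, Lemma 4 with $\gamma=\log n$ and the central limit theorem give an error of at least $1/2-o(1)$.

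In both cases, VPM could only come from codes of bounded length. There are finitely many of these, so one of them would have zero error under this deviation. Its concatenations would also have zero error, a contradiction. This proves parts 2 and 3. ∎

## Appendix B. Proof of Theorem 2

The statement about regular structures was proved in A.4. The assumptions imply that $R>0$ and that every $\pi_k$ is the identity.

### B.1 Codes with overhead $o(\sqrt n)$

Most of the message will now be a linear function of the actions. Put
$$\kappa=n^{-1/4},\qquad B=nR+b\sqrt n+n^{1/3}-\kappa n .$$

**Lemma 5.** *For each $k$, let $T_k$ be defined by (4) from a family of at most $N_0$ sequences of scores, where $N_0$ does not depend on $n$. There are codes with $\log M\le nR+b\sqrt n+o(\sqrt n)$ for which, uniformly over plays, player $k$ errs with probability at most $\mathbb P(\mathbf a^n\notin T_k(\mathbf y_k^n))+o(1)$.*

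*Proof.* Let $w=\lceil n^{2/5}\rceil$, $m=\lceil n^{2/3}\rceil$ and $\ell=\lceil B+\log V(w)\rceil$. Draw a uniform $\mathbb F_2$-linear map $G:\mathbb V^n\to\mathbb F_2^\ell$. Set $Z_k(z^n)=\{z^n\}$ and
$$U_k(x^t,y^t)=\big\{u\in T_k(y^t):\ G(u+x^t,d)=0\text{ for some }d\in\mathbb V^{n-t}\text{ of weight }w\big\}.$$
Condition (b) of Lemma 2 holds by linearity. We show that (a) holds for some $G$ with $\Lambda=2^{O(n^{1/3})}$.

Fix $k$, $x^t$, $y^t$ and a prefix of length $\tau\le t$. Let $D$ be the set of words $(u+x^t,d)$ such that $u\in T_k(y^t)$ has this prefix and $d$ has weight $w$. The number of elements of $U_k(x^t,y^t)$ with this prefix is at most $|D\cap\ker G|$. There are at most $2^{Cn}$ sets $D$. They do not depend on $G$, and each satisfies $|D|2^{-\ell}\le N_02^{\kappa(t-\tau)}$.

We use a rank argument in the spirit of [17]. An $m$-tuple of words of rank $j$ lies in $\ker G$ with probability $2^{-\ell j}$. Each successive word of the tuple either raises the rank or lies in the span of its predecessors, which has at most $2^m$ elements. Thus
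$$\mathbb E|D\cap\ker G|^m\le\big(2^m+|D|2^{-\ell}\big)^m .$$
By Markov's inequality, with probability at least $1-2^{-n}$ every set $D$ satisfies
$$|D\cap\ker G|\le2^{(C+1)n/m}\big(2^m+N_02^{\kappa(t-\tau)}\big). \tag{5}$$

For large $n$ we have $\ell\ge nR/2$. By (D2), there is a constant $\delta>0$ such that, with probability tending to $1$, $\ker G$ has no nonzero word of weight at most $2\delta n$. Fix $G$ with this property and (5), for $n$ large.

- If $t-\tau\le\delta n$, two elements of $D$ differ in at most $\delta n+2w\le2\delta n$ letters. So $|D\cap\ker G|\le1$.
- If $t-\tau>\delta n$, then $\kappa(t-\tau)\ge m$. So (5) is at most $\Lambda2^{\kappa(t-\tau)}$ with $\Lambda=(N_0+1)2^{(C+1)n/m}$.

This proves (a). In Lemma 2 we then have $\log L=O(n^{1/3})$, so $nL\rho^w\to0$. Finally, (2) gives $\log M\le B+\kappa n+O(n^{2/5}\log n)$. ∎

### B.2 A martingale estimate

Fix a critical pair $(i,k)$ and omit its indices from $\imath,\sigma,\Psi$. Let $\mu(\alpha)\le R$ and $v(\alpha)$ be the mean and variance of $\imath$ when player $i$ plays $\alpha$ against $P_{-i}$. By Lemma 3, a maximizer $Q$ has $\mu=R$ on its support, and its information variance is $\sum_\alpha Q(\alpha)v(\alpha)$.

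Under an adaptive deviation of $i$,
$$X_t=n^{-1/2}\sum_{j\le t}\big(\imath(\mathbf a_j,\mathbf y_{k,j})-\mu(\mathbf a_{i,j})\big)$$
is a martingale. Cut the block into $J\le n$ segments at the stages $t_l=\lfloor ln/J\rfloor$. Let $\lambda_l=(t_l-t_{l-1})/n$, and let $\hat v_l$ be the average of $v(\mathbf a_{i,t})$ over segment $l$. Given $\mathcal H_{t_{l-1}}$, the increment $X_{t_l}-X_{t_{l-1}}$ has mean $0$ and second moment $\lambda_l\mathbb E[\hat v_l|\mathcal H_{t_{l-1}}]$. By (D1), its third absolute moment is $O(J^{-3/2})$.

For $\theta\in(0,1)$ and $b'\in\mathbb R$, define on $[0,1]\times\mathbb R$
$$F(s,x)=\Psi(z),\qquad z=\frac{b'-x}{\sqrt{1+\theta-s}} .$$
We have $\Psi''(z)=-z\Psi'(z)/\sigma(z)^2$. Hence $F_{xx}$ has the sign of $z$, and $F_s=-\frac12\sigma(z)^2F_{xx}$. The functions $F_s$ and $F_{xx}$ are bounded and Lipschitz, with constants depending on $\theta$. Therefore
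$$F(s+\lambda,x+\Delta)=F+\lambda F_s+\Delta F_x+\tfrac12\Delta^2F_{xx}+O_\theta(\lambda^2+\lambda|\Delta|+|\Delta|^3).$$

Let $z_l$ and $\Gamma_l$ be the values of $z$ and $F_{xx}$ at $(t_{l-1}/n,X_{t_{l-1}})$. Summing over segments, for every stopping time $\nu\le J$ of $(\mathcal H_{t_l})_l$ we obtain
$$\mathbb EF(t_\nu/n,X_{t_\nu})=F(0,0)+\frac12\,\mathbb E\sum_{l\le\nu}\lambda_l\big(\hat v_l-\sigma(z_l)^2\big)\Gamma_l+O_\theta(J^{-1/2}). \tag{6}$$
The remainder is uniform in $n$ and in the deviation.

### B.3 Upper bounds

**Choice of the scores.** Fix $J$ and a small $\eta>0$. For a critical pair, call $Q$ *bad* if
$$\sum_\alpha Q(\alpha)v(\alpha)\notin(\underline\sigma^2-\eta,\ \overline\sigma^2+\eta).$$
Call a segment bad if the empirical law of the actions of $i$ on it is bad.

The bad laws form a compact set that contains no maximizer. For each of them, slightly mixing its posterior with the uniform law gives a finite score of mean less than $R$. By compactness, there are $\zeta>0$ and finitely many finite scores such that every bad law gives one of them a mean at most $R-\zeta$.

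The family of player $k$ contains the constant sequences $\imath_{ik}$ for all $i$. For each critical pair $(i,k)$, it also contains the sequences obtained by replacing $\imath_{ik}$, on a single segment, by one of these finite scores. Its size does not depend on $n$, so Lemma 5 applies.

**Admissibility.** Consider a deviation of $i$. For each sequence associated with $(i,k)$, center the score of stage $t$ by its mean given $(\mathcal H_{t-1},\mathbf a_{i,t})$. By (D1), with probability $1-o(1)$ all the resulting martingales stay within $\pm\sqrt n\log n$. We work on this event, with $n$ large.

If $(i,k)$ is not critical, or if some segment is bad, one of the sequences has total score $nR-\Omega(n)\le B$. Scores are nonnegative, so (4) holds.

Suppose next that $(i,k)$ is critical and $X_n\le b$. For a window of length $n-j$, the right side of (4) equals $nR+b\sqrt n+n^{1/3}-\kappa j$.

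- If $j\le n^{7/12}$, this is at least $nR+b\sqrt n$, which bounds the sum of $\imath$ over the whole block.
- If $j>n^{7/12}$, it exceeds $(n-j)R+2\sqrt n\log n$, which bounds the sum of $\imath$ over the window.

So (4) holds again. The error of player $k$ is thus $o(1)$ for a non-critical pair. For a critical pair it is at most $\mathbb P(E)+o(1)$, where
$$E=\{X_n>b\text{ and no segment is bad}\}.$$

**Probability of $E$.** Apply (6) with $b'=b-\theta^{1/4}$. Let $\nu$ be the first bad segment, or $J$ if there is none. Because $\Gamma_l$ has the sign of $z_l$, a segment that is not bad contributes at most $O_\theta(\eta\lambda_l)$ to the sum. The bad one contributes $O_\theta(1/J)$. Moreover $F\ge0$, and on $E$ we have $\nu=J$ and $F(1,X_n)\ge\Psi(-\theta^{-1/4})$. Hence
$$\mathbb P(E)\le\frac{\Psi\big((b-\theta^{1/4})/\sqrt{1+\theta}\big)+O_\theta(\eta+J^{-1/2})}{\Psi(-\theta^{-1/4})}.$$
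This bound is arbitrarily close to $\Psi(b)$ if we choose $\theta$ small, and then $\eta$ small and $J$ large.

For an oblivious deviation, condition on $\mathcal H_0$. Either some segment is bad and $E$ is empty, or $X_n$ is a sum of independent terms of size $O(n^{-1/2})$ with total variance in $(\underline\sigma^2-\eta,\overline\sigma^2+\eta)$. By (D3), $\mathbb P(E)$ exceeds $\overline\Phi(b/\sigma(b))$ by an arbitrarily small amount when $\eta$ is small and $n$ is large.

To absorb the term $o(\sqrt n)$ of Lemma 5, apply these bounds with a slightly smaller $b$. Both limits are continuous in $b$, so both upper bounds follow.

### B.4 Lower bounds

Fix a critical pair and take $b'=b+2\theta^{1/4}$. On segment $l$, let player $i$ play i.i.d. a fixed maximizer of variance $\sigma(z_l)^2$. With $\nu=J$, the sum in (6) has expectation zero. Since
$$F(1,x)\le\mathbf 1\{x>b+\theta^{1/4}\}+\Psi(\theta^{-1/4}),$$
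we obtain
$$\mathbb P(X_n>b+\theta^{1/4})\ge\Psi\big(b'/\sqrt{1+\theta}\big)-\Psi(\theta^{-1/4})-O_\theta(J^{-1/2}).$$
Under this deviation the total score is $nR+\sqrt nX_n$. Apply Lemma 4 with $N=2^J$ and $\gamma=\theta^{1/4}\sqrt n$. Let $n\to\infty$, then $J\to\infty$, then $\theta\to0$. The worst-case error of player $k$ is asymptotically at least $\Psi(b)$, uniformly over $(n,M_n)$ codes.

In the oblivious case, use i.i.d. a maximizer of variance $\sigma(b)^2$. Lemma 4 with $\gamma=\log n$ and the central limit theorem give the bound $\overline\Phi(b/\sigma(b))$. Maximizing over $i$ and summing over $k$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

We use block trigger strategies as in [11], with growing blocks and periodic restarts.

### C.1 Construction of the strategies

Let $U^\star\in\operatorname{conv}u(\mathcal R)\cap IR$. Choose a sequence $P^1,P^2,\dots$ in a finite subset of $\mathcal R$ whose average utilities converge to $U^\star$. Then $\sum_{j\le\beta}u(P^j)=\beta U^\star+o(m)$ uniformly in $\beta\le m$.

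Epoch $m$ consists of $m$ blocks of $m$ stages, and everyone ignores earlier epochs. During block $j+1\le m$, the encoder describes block $j$ with a code of Theorem 1 for $P^j$.

Until he accuses someone, player $k$ plays $P^j_k$ i.i.d. in block $j$. After block $j+1$ he decodes block $j$. An opponent $i$ fails the test if his decoded empirical law is at $\ell^1$-distance more than $m^{-1/4}$ from $P_i^j$. Player $k$ accuses the failing opponent of smallest index, if there is one. He then plays his part of a fixed min-max profile against that opponent until the epoch ends.

### C.2 Equilibrium conditions

Fix any strategy of a player $i$. If no other player has made an accusation when block $j$ starts, this block is an adaptive deviation of $i$ from $P^j$. Theorem 1 and (D1) show that, except with conditional probability $O(e^{-c\sqrt m})$, it is decoded correctly when $j<m$ and all players other than $i$ pass the test. Here $c>0$ depends on the chosen finite set of profiles.

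Let $\beta$ be the first block in which the true empirical law of $i$ fails the test, with $\beta=m+1$ if there is none. Outside an event of probability $O(me^{-c\sqrt m})$, the opponents of $i$ follow the main plan through block $\beta+1$ and all punish $i$ in the remaining blocks.

Replace each stage utility of $i$ by its mean given the past and his current action. This does not change expectations. Outside the exceptional event:

- each block $j<\beta$ yields $m\big(u_i(P^j)+O(m^{-1/4})\big)$;
- blocks $\beta$ and $\beta+1$ yield $O(m)$;
- each later stage yields at most $\underline u_i\le U_i^\star$.

The expected average utility of $i$ in epoch $m$ is therefore at most $U_i^\star+o(1)$, uniformly over his strategies.

If nobody deviates, then except with probability $O(me^{-c\sqrt m})$ nobody is accused and the first $m-1$ blocks are decoded correctly. The expected average utility of the epoch is thus $U^\star+o(1)$. The length $m^2$ of an epoch is negligible compared with the time already elapsed, so both equilibrium conditions follow. The exceptional probabilities are summable, and the Borel–Cantelli lemma gives the statement on reconstruction. ∎

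## Appendix D. Review of standard facts

**(D1) Maximal Azuma–Hoeffding inequality.** A martingale with $S_0=0$ and increments bounded by $A$ in absolute value satisfies
$$\mathbb P\Big(\max_{t\le n}|S_t|\ge x\Big)\le2\exp\big(-x^2/(2nA^2)\big).$$

**(D2) Varshamov's argument.** For $1\le j\le n$ we have $V(j)\le(2^ren/j)^j$. A uniform linear map $\mathbb V^n\to\mathbb F_2^\ell$ sends a given nonzero word to $0$ with probability $2^{-\ell}$. Its kernel therefore contains a nonzero word of weight at most $j$ with probability at most $(V(j)-1)2^{-\ell}$.

**(D3) Berry–Esseen inequality.** If $S$ is a sum of independent centered variables bounded by $A$, with total variance $s^2>0$, then $|\mathbb P(S>x)-\overline\Phi(x/s)|\le A/s$ for all $x$.
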